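# A SHORT PROOF OF THE LIMITS OF SENSING-AWARE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a scalar object is observed through many noisy measurements and labeled examples are scarce, the success of a classifier depends on what it knows about the sensor. Orten, Ishwar, Karl, Saligrama and Pien made this precise in a Gaussian model: two rules built from naive estimates degenerate to guessing, while two rules that use prior knowledge of the sensing direction reach the Bayes risk. We give a short, self-contained proof of these results. Both failures follow from one observation: after a rotation of the training set, a single sample carries all of the signal. No distribution theory for the sample covariance is needed. The proof gives a finite-sample bound, removes a growth condition, and applies to every linear rule whose direction lies in the span of the centered training data.

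***Index Terms*—** Classification, Fisher discriminant, high-dimensional data, sensing models, Gaussian invariance

## 1. INTRODUCTION

In applications such as tomography, a decision about a simple object must be learned from $n$ examples per class of dimension $p\gg n$. Orten et al. [1] studied this problem at fixed signal-to-noise ratio (SNR) under three levels of prior knowledge. Their main result is a dichotomy. The empirical Fisher rule and the projection onto the sample mean difference have error tending to $1/2$. Projection onto the true sensing direction, or onto a truncated estimate of it, is asymptotically optimal.

The two negative results have been proved by separate methods. For the Fisher rule, [1] invokes a theorem of Bickel and Levina [2] for identity covariance and then whitens the data. The underlying argument, which Girard adapts in [3, Prop. 2.1], diagonalizes the singular sample covariance, applies the Cauchy–Schwarz inequality to the spectral sums, and averages over uniformly distributed eigenvectors. The passage to other covariances is delicate, because the pseudoinverse does not commute with whitening. For the sample mean rule, [1] computes means and variances of quadratic forms and assumes in addition that $p/n^2\to0$. Related results for known covariance appear in [3, Prop. 2.2] and, without this extra assumption, in [4, Thm. 2]. Rohban et al. [5] bound the worst-case error of every learning rule.

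We replace both methods by one lemma, whose proof has three steps:

- Separate the signal coordinate of the data from independent noise coordinates.
- Rotate the samples so that only the first has a nonzero signal coordinate.
- Observe that the other $2n-1$ samples can cancel its noise in at most $2n-1$ directions.

The only property of the sample covariance that we use is that its range lies in the span of the centered data. Its law, its eigenvectors and its independence from the sample mean play no role, and the sensing model is handled without whitening.

The idea that the Fisher direction is trapped in a small random subspace is already behind [2, 3]. Data-dependent rotations are a classical device, used by Wijsman [6] to derive the law of Hotelling's $T^2$. An inverse chi-square moment is also used in [3, Prop. 2.2]. Our contribution is the single direct argument for the whole span. For the two positive results we streamline the reasoning of [1], treating the threshold by independence as in [3, Sec. 2.1.3].

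Section 2 sets up the problem. Section 3 proves the three theorems of [1], with their original numbering. Section 4, on which the proofs do not depend, gives two examples that settle how the first theorem must be read. Section 5 concludes.

## 2. PROBLEM DEFINITION

There are two equally likely classes with laws $\mathcal N(\mu_i,\Sigma)$ on $\mathbb R^p$, $i=0,1$, where $\Sigma$ is nonsingular and $\mu_0\ne\mu_1$. Put

$$\Delta=\mu_1-\mu_0,\qquad \mu=\tfrac12(\mu_0+\mu_1),\qquad C=\tfrac12\sqrt{\Delta^T\Sigma^{-1}\Delta}.$$

The Bayes risk is $Q(C)$, where $Q$ is the standard normal tail function. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma$, and let $\kappa=\Lambda/\lambda$.

The *sensing model* of [1] is the case

$$\mu_i=m_ih,\qquad \Sigma=\sigma_x^2hh^T+\sigma_z^2I,\qquad d=m_1-m_0>0. \tag{1}$$

Here $h$ consists of the first $p$ entries of a fixed nonzero sequence $h^{\rm full}\in\ell_2$, rescaled to have norm $\|h^{\rm full}\|$. Fixed SNR means that $d,\sigma_x,\sigma_z$ and $\|h\|$ do not change as $p,n\to\infty$. Then $\|\Delta\|$, $\lambda=\sigma_z^2$ and $\Lambda=\sigma_x^2\|h\|^2+\sigma_z^2$ are constants. Since $\Sigma\Delta=\Lambda\Delta$, so is $C=\|\Delta\|/(2\sqrt\Lambda)$.

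We observe independent samples $y_{i1},\dots,y_{in}$ from each class $i$, with $n\ge2$ and class averages $\bar y_i$. Set $\hat\Delta=\bar y_1-\bar y_0$ and $\hat\mu=(\bar y_0+\bar y_1)/2$.

Every rule below is *linear*, that is, of the form $\mathbf 1\{w^T(y-b)\ge0\}$, where the direction $w$ and the center $b$ may depend on the training data. Given these data, its error probability is

$$P_M=\tfrac12Q(s+\tau)+\tfrac12Q(s-\tau),\qquad s=s(w)=\frac{\Delta^Tw}{2\|w\|_\Sigma},\qquad \tau=\frac{w^T(b-\mu)}{\|w\|_\Sigma}, \tag{2}$$

where $\|w\|_\Sigma^2=w^T\Sigma w$. For $w=0$ we set $s=\tau=0$, and the formula for $P_M$ remains true. Because $Q$ is 1-Lipschitz and $Q(\tau)+Q(-\tau)=1$,

$$|P_M-\tfrac12|\le|s|,\qquad |P_M-Q(s)|\le|\tau|. \tag{3}$$

## 3. ANALYSIS OF THE CLASSIFICATION RULES

### *Scenario 1: No knowledge of the sensor*

Here only $\mu$ is known. As in [1], put $\hat\mu_i=\mu+(2i-1)\hat\Delta/2$ and

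$$\hat\Sigma=\frac1{2(n-1)}\sum_{i,j}(y_{ij}-\hat\mu_i)(y_{ij}-\hat\mu_i)^T.$$

The empirical Fisher rule has $w=\hat\Sigma^-\hat\Delta$ and $b=\mu$. By (2), its error is

$$P_M^F=Q(\Psi),\qquad \Psi=\frac{\Delta^T\hat\Sigma^-\hat\Delta}{2(\hat\Delta^T\hat\Sigma^-\Sigma\hat\Sigma^-\hat\Delta)^{1/2}}. \tag{4}$$

In [1, eq. (5)] the first $\Delta$ is misprinted as $\hat\Delta$; see Example 1.

Since $\hat\Sigma$ is singular for large $p$, the inverse $\hat\Sigma^-$ must be specified. The standard choice is the Moore–Penrose inverse $\hat\Sigma^+$. The reduction in [1] from an arbitrary $\Sigma$ to the identity corresponds instead to

$$\hat\Sigma^-=\Sigma^{-1/2}\big(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\big)^+\Sigma^{-1/2}. \tag{5}$$

We cover both. For $p>2n+3$ define

$$\varepsilon=\kappa\,C\sqrt{1+C^2}\,\sqrt{\frac{2n}{p-2n-3}}.$$

**Theorem 1.** *Let $p>2n+3$.*

*a) If $\hat\Sigma^-=\hat\Sigma^+$, then $\mathbb E|P_M^F-\frac12|\le\varepsilon$. Hence $\mathbb E[P_M^F]\to\frac12$ as $p/n\to\infty$ in the sensing model, and more generally whenever $C$ and $\kappa$ stay bounded.*

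*b) If $\hat\Sigma^-$ is given by (5), the same bound holds with $\kappa$ replaced by $1$. Hence the same limit holds for arbitrary nonsingular $\Sigma$ whenever $C$ stays bounded.*

Let $V$ be the span of the $2n$ vectors $y_{ij}-\mu$. The following lemma shows that $V$ contains no useful direction.

**Lemma 1.** *If $p>2n+3$, then $\mathbb E\sup_{w\in V}s(w)^2\le\varepsilon^2$. Consequently, every linear rule with $w\in V$ satisfies $\mathbb E|P_M-\frac12|\le\varepsilon$.*

*Proof.* Let $X$ be the $p\times2n$ matrix with columns $y_{ij}-\mu\sim\mathcal N(\pm\Delta/2,\Sigma)$. Fix a $(p-2)\times p$ matrix $U$ whose rows are orthonormal and orthogonal to both $\Delta$ and $\Sigma\Delta$. Put

$$a=X^T\Delta,\qquad G=UX.$$

Since $U\Delta=0$, the columns of $G$ are i.i.d. centered Gaussian vectors, with covariance $U\Sigma U^T\succeq\lambda I$. Since $U\Sigma\Delta=0$, they are independent of $a$.

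Condition on $a$, and replace $X$ by $XO$, where $O$ is an orthogonal matrix that depends only on $a$ and has first column $a/\|a\|$. This changes neither $V$ nor the conditional law of $G$, and it turns $a$ into $(\|a\|,0,\dots,0)^T$. Let $R$ be the distance from the first column of $G$ to the span of the others. For every $w=Xc\in V$,

$$|\Delta^Tw|=|c_1|\,\|a\|,\qquad \|w\|\ge\|Gc\|\ge|c_1|\,R,\qquad\text{so}\qquad s(w)^2\le\frac{\|a\|^2}{4\lambda R^2}. \tag{6}$$

Given the other $2n-1$ columns, choose $p-2n-1$ orthonormal vectors in $\mathbb R^{p-2}$ orthogonal to them. The coordinates of the first column along these vectors are centered Gaussian with covariance $\succeq\lambda I$. Thus $R^2$ is at least $\lambda$ times a $\chi^2_{p-2n-1}$ variable. As $\mathbb E[1/\chi_k^2]=1/(k-2)$ for $k>2$,

$$\mathbb E[R^{-2}\mid a]\le\frac1{\lambda(p-2n-3)}.$$

Finally, $\|\Delta\|^2\le4\Lambda C^2$ gives

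$$\mathbb E\|a\|^2=2n\big(\Delta^T\Sigma\Delta+\tfrac14\|\Delta\|^4\big)\le8n\Lambda^2C^2(1+C^2).$$

Taking expectations in (6) proves the first claim. The second follows from (3). ■

*Proof of Theorem 1.* The vector $\hat\Delta$ lies in $V$, and hence so does each residual $y_{ij}-\hat\mu_i$. Therefore $\hat\Sigma^+\hat\Delta\in\operatorname{range}\hat\Sigma\subseteq V$, and Lemma 1 gives a). Part b) is part a) applied to the observations $\Sigma^{-1/2}y$, which have identity covariance and the same $C$. ■

The condition on $\kappa$ holds automatically in the fixed-SNR model of [1]. Example 2 shows that outside this model it cannot be dropped from part a).

### *Scenario 2: Known sensing direction*

For the rest of this section we work in the sensing model (1). When $h$ is known, the rule of [1] takes $r=h/\|h\|$ and uses $w=\operatorname{sign}(\hat\Delta^Tr)\,r$ and $b=\hat\mu$.

**Theorem 2.** *The error of this rule converges in probability to $Q(C)$ as $n\to\infty$, however $p$ depends on $n$.*

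Both positive results rest on the following continuity property.

**Lemma 2.** *Let $n\to\infty$, and let $w$ be a function of $\hat\Delta$ with $\|w-\Delta\|\xrightarrow{P}0$. Then the linear rule with direction $w$ and center $\hat\mu$ has $P_M\xrightarrow{P}Q(C)$.*

*Proof.* The vectors $\hat\mu$ and $\hat\Delta$ are jointly Gaussian and uncorrelated, hence independent. Given $\hat\Delta$, we therefore have $\tau\sim\mathcal N(0,1/(2n))$ whenever $w\neq0$. So $\tau\xrightarrow{P}0$.

Since $\|\Delta\|$ and $\Lambda$ are constants, $\Delta^Tw\xrightarrow{P}\|\Delta\|^2$ and $\|w\|_\Sigma\xrightarrow{P}\|\Delta\|_\Sigma=\sqrt\Lambda\|\Delta\|$. Thus $s\xrightarrow{P}C$, and (3) finishes the proof. ■

*Proof of Theorem 2.* Multiplying $w$ by $\|\Delta\|$ does not change the rule, so we may take $w=\operatorname{sign}(\hat\Delta^Tr)\Delta$. Since $\hat\Delta^Tr\sim\mathcal N(\|\Delta\|,2\Lambda/n)$, we have $w=\Delta$ with probability tending to one. Apply Lemma 2. ■

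### *Scenario 3: Known structure, unknown direction*

Now the direction is estimated, either by $\hat\Delta$ or by $W\hat\Delta$, where $W$ keeps the coordinates of index at most $t$ and sets the others to zero. In both cases $b=\hat\mu$.

**Theorem 3.** *a) If $w=\hat\Delta$ and $p/n\to\infty$, then $P_M\xrightarrow{P}\frac12$.*

*b) If $w=W\hat\Delta$, $t\to\infty$ and $t/n\to0$, then $P_M\xrightarrow{P}Q(C)$.*

*Proof.* a) Since $\hat\Delta\in V$, Lemma 1 applies.

b) Each coordinate of $\hat\Delta$ is unbiased and has variance at most $2\Lambda/n$. Hence

$$\mathbb E\|W\hat\Delta-\Delta\|^2\le d^2\sum_{t<k\le p}h_k^2+\frac{2\Lambda t}{n}\le d^2\sum_{k>t}(h_k^{\rm full})^2+\frac{2\Lambda t}{n}\longrightarrow0.$$

The second inequality holds because $\|h\|=\|h^{\rm full}\|$ and $|h_k|\ge|h_k^{\rm full}|$ for $k\le p$. Apply Lemma 2. ■

Part a) does not need the hypothesis $p/n^2\to0$ of [1]. It therefore covers the scaling $n=\lfloor\sqrt p\rfloor$ used in the simulations there.

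## 4. EXAMPLES

We show that Theorem 1 would be false without the correction in (4), and that part a) would be false for unrestricted $\Sigma$.

The $2n$ vectors $(2i-1)(y_{ij}-\mu)$ are i.i.d. $\mathcal N(\Delta/2,\Sigma)$, with average $\hat\Delta/2$ and scatter matrix $2(n-1)\hat\Sigma$. Rotating them by an orthogonal matrix with constant first column gives $2(n-1)\hat\Sigma=BB^T$, where $B$ has $2n-1$ i.i.d. $\mathcal N(0,\Sigma)$ columns and is independent of $\hat\Delta$. For $p\ge2n$, almost surely,

$$(BB^T)^+=B(B^TB)^{-2}B^T. \tag{7}$$

In both examples we first let $p\to\infty$ with $n$ fixed, and then let $n\to\infty$. The resulting limits of expectations also hold along any sufficiently fast-growing sequence $p=p(n)$.

**Example 1 (the misprint).** Let $\Sigma=I$ and fix $\|\Delta\|$. Let $\Psi'$ be the ratio in (4) with $\hat\Delta$ in place of $\Delta$. With $K=B^TB/p$ and $v=B^T\hat\Delta/\sqrt p$, identity (7) gives

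$$\Psi'=\frac{v^TK^{-2}v}{2(v^TK^{-3}v)^{1/2}}.$$

Given $\hat\Delta$, we have $v\sim\mathcal N(0,p^{-1}\|\hat\Delta\|^2I)$. As $p\to\infty$, the law of large numbers gives $K\xrightarrow{P}I$ and $\|\hat\Delta\|^2/p\xrightarrow{P}2/n$. So $\Psi'$ converges in law to $(\chi^2_{2n-1}/(2n))^{1/2}$, which tends to $1$ as $n\to\infty$. Thus $\mathbb E\,Q(\Psi')\to Q(1)$. This is below the Bayes risk when $C<1$, so $Q(\Psi')$ cannot be the error of a classifier.

**Example 2 (unbounded condition number).** Let $\Delta=(2,0,\dots,0)^T$ and $\Sigma=\operatorname{diag}(1,1/p,\dots,1/p)$, so that $C=1$ and $\kappa=p$. Let $u^T$ be the first row of $B$. For a test point $y$, let $\xi$ and $\eta$ be the first coordinates of $\hat\Delta$ and $y-\mu$. The joint law of $(u,\xi,\eta)$ does not depend on $p$. As $p\to\infty$,

$$B^TB\xrightarrow{P}I+uu^T,\qquad B^T\hat\Delta\xrightarrow{P}\xi u,\qquad B^T(y-\mu)\xrightarrow{P}\eta u.$$

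By (7),

$$\hat\Delta^T(BB^T)^+(y-\mu)\xrightarrow{P}\xi\eta\,\frac{\|u\|^2}{(1+\|u\|^2)^2},$$

and this limit is almost surely nonzero. The Moore–Penrose Fisher rule therefore disagrees with the Bayes rule $\mathbf 1\{\eta\ge0\}$ with limiting probability $\mathbb P(\xi<0)=Q(\sqrt{2n})$. Letting $n\to\infty$, its expected error tends to the Bayes risk $Q(1)$ rather than to $1/2$. Bing and Wegkamp [7] study the related success of pseudoinverse rules in latent factor models.

## 5. CONCLUSIONS

The two naive rules of [1] fail for the same reason. At fixed SNR with $p\gg n$, every direction in the span of the centered training data is nearly orthogonal to the signal, and one rotation of the samples shows this. Changing the threshold or reweighting the samples cannot help. Neither can ridge regularization, since $w=(\hat\Sigma+\gamma I)^{-1}\hat\Delta$ with $\gamma>0$ satisfies $w=(\hat\Delta-\hat\Sigma w)/\gamma\in V$. The two successful rules use prior knowledge of the sensor to leave this span.
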